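\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\def\bA{{\bf A}} \def\bB{{\bf B}} \def\bC{{\bf C}} \def\bE{{\bf E}}
\def\bF{{\bf F}} \def\bI{{\bf I}} \def\bK{{\bf K}} \def\bL{{\bf L}}
\def\bN{{\bf N}} \def\bP{{\bf P}} \def\bQ{{\bf Q}} \def\bR{{\bf R}}
\def\bS{{\bf S}} \def\bT{{\bf T}} \def\bU{{\bf U}} \def\bW{{\bf W}}
\def\bX{{\bf X}} \def\bZ{{\bf Z}}
\def\bc{{\bf c}} \def\bp{{\bf p}} \def\bs{{\bf s}}
\def\pa{\mathtt{pa}} \def\fam{\mathtt{fam}} \def\dt{\mathtt{det}}
\def\spn{\mathtt{span}} \def\fr{\mathtt{fr}}
\def\cls{\mathtt{cls}} \def\sep{\mathtt{sep}}
\def\Sup{{\mathcal S}} \def\cg{{\mathbb G}} \def\VEC{\textsc{VEC}}
\newcommand\head[1]{\medskip\noindent\textbf{#1\ \ }}

\title{Causal Inference Using Circuits of Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

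\begin{document}
\maketitle

\begin{abstract}
This paper strengthens a result of Darwiche, who showed that causal treewidth never exceeds treewidth and can stay bounded while treewidth grows. That result concerns the width of a jointree with replicated mechanisms. It neither limits the number of replicas nor says how to find the jointree. We remove both obstacles. Every causal graph with $n$ variables of cardinality at most $D$ and causal treewidth $w$ has an arithmetic circuit of size $O(n(4D)^{w+1}w^3\log^3D)$, however many replicas are needed to attain width $w$. Moreover, a circuit of size $D^{O(w)}n$ can be compiled from the graph alone in randomized time $D^{O(w)}n\log n$, and the compiler approximates $w$ within a constant factor. Bounded causal treewidth therefore gives linear-size circuits and near-linear compilation, without knowledge of the mechanisms. This covers graphs whose treewidth is linear in $n$, and graphs on which every thinned jointree yields a circuit of superpolynomial size.
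\end{abstract}

\section{Introduction}

An arithmetic circuit that is compiled from a causal graph answers observational and interventional queries in time linear in its size. The classical guarantee on this size is based on treewidth. A graph with $n$ variables of cardinality at most $D$ and treewidth $t$ has a circuit of size $O(nD^{t+1})$~\cite{book}. Since treewidth can be approximated within a constant factor in time $2^{O(t)}n$~\cite{korhonen}, a circuit of size $D^{O(t)}n$ can also be found quickly.

Darwiche showed that one can do better by exploiting causal mechanisms, even unknown ones~\cite{ecai}. His algorithm, \VEC, replicates mechanisms and then thins the separators of a jointree. He called the best attainable width the \emph{causal treewidth}, and proved that it is at most the treewidth and that it equals $2$ on a family of treewidth $\Theta(\sqrt n)$~\cite[Theorem~5]{source}. Chen and Darwiche then gave a formal treatment of thinning~\cite{cd}, and Han, Chen and Darwiche bounded the causal treewidth of the twin networks used for counterfactuals~\cite{hcd}. These results do not supply the two halves of the classical guarantee. First, a thinned jointree with $m$ nodes and width $w$ gives a circuit of size $O(mD^{w+1})$, and $m$ may be far larger than $n$. The later works handle this by requiring $m$ to be polynomial. Second, the jointree and its replicas are chosen heuristically. The closest result we know outside causality is due to Adler~\cite{adler}, whose \emph{closure tree-width} measures database queries under functional dependencies. She obtained polynomial-time evaluation and approximation for each fixed value of that width.

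We prove both halves of the guarantee for causal treewidth, with unrestricted replication (Theorem~\ref{thm:main}). The circuit size is \emph{linear} in $n$, and the compilation time is $n\log n$ times a factor that is single-exponential in $w$. To our knowledge, neither a linear size bound nor a fixed-parameter compiler was available before. Two observations drive the proofs. The first is that all replicas of a mechanism can be replaced by at most $4^{w+1}$ shared tables, one for each important separator~\cite{marx} between its variable and the exogenous variables. The second is that the number of variables needed to determine a jointree separator is a cut value in a flow network, so good separators can be found by maximum flow.

We review circuits and thinning in Section~\ref{sec:prelim} and eliminate replicas in Section~\ref{sec:plain}. Sections~\ref{sec:share} and~\ref{sec:compile} develop the first observation, and Section~\ref{sec:find} the second. Section~\ref{sec:main} states and proves the main theorem.

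\section{Causal Graphs, Circuits and Thinning}
\label{sec:prelim}

A \emph{causal graph} $\cg$ is a DAG over a set $\bN$ of $n$ discrete variables, each with at most $D\ge2$ values. We assume it has at least one edge. Its roots $\bU$ are \emph{exogenous} and its other variables are \emph{endogenous}. The \emph{family} $\fam(X)$ consists of $X$ and its parents $\pa(X)$. For a set $\bX$ we write
\[
\fam(\bX)=\bigcup_{X\in\bX}\fam(X),\qquad
\partial\bX=\fam(\bX)\cap\fam(\bN\setminus\bX).
\]
Variable $X$ has a factor $f_X$ over its family, with entries $\theta_{x|\bp}$, and an evidence factor $\lambda_X$, with entries $\lambda_x$. The factor $f_X$ is a \emph{mechanism} if for each parent instantiation $\bp$, one entry $\theta_{x|\bp}$ is $1$ and the others are $0$. Logarithms are base $2$.

\begin{definition}
A ``circuit for $\cg$'' has inputs $\theta$ and $\lambda$, constants $0$ and $1$, and binary addition and multiplication gates. It must output $\sum_{\bN}\prod_X f_X\lambda_X$ whenever the factors of all endogenous variables are mechanisms.
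\end{definition}

This is the guarantee that \VEC\ provides. One circuit serves all structural causal models with graph $\cg$. Setting the inputs $\lambda$ gives the probability of any observational event. An intervention substitutes a constant mechanism, so the same circuit gives interventional probabilities.

A \emph{jointree} is a tree whose internal nodes have three neighbors and whose leaves each \emph{host} one family. Every family has a host, and the family of an exogenous variable has exactly one. Additional hosts are replicas. The \emph{separator} of an edge contains the variables that occur in hosted families on both of its sides. We use the following formulation of thinning; see~\cite{cd,hcd}.

\begin{definition}\label{def:thin}
A ``thinned jointree'' results from deleting variables from separators, subject to one condition: each leaf whose family contains $X$ must be joined to a host of $\fam(X)$ by a path whose separators all contain $X$. The ``cluster'' of a leaf is its family, and that of an internal node is the union of its thinned separators. The ``width'' is the largest cluster size minus $1$. The ``causal treewidth'' $w$ of $\cg$ is the least width of a thinned jointree.
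\end{definition}

As in~\cite{source}, we do not restrict the number of replicas. A restriction can only increase the least width, so our bounds on size and time also hold for the polynomially restricted notion.

\section{Jointrees Without Replicas}
\label{sec:plain}

We will measure a cluster by the number of variables needed to determine it. This is the idea behind closure tree-width~\cite{adler}. What we need in addition is that, in a causal graph, this number is the rank function of a matroid.

\head{Rank}
A \emph{route} is a directed path, possibly of length zero, that starts at an exogenous variable. Let $\dt(\bS)$ contain the variables $X$ such that every route to $X$ meets $\bS$. We say that $\bS$ \emph{determines} $\bT$ if $\bT\subseteq\dt(\bS)$. This relation is transitive. Every variable in $\dt(\bS)\setminus\bS$ is endogenous and has all its parents in $\dt(\bS)$.

The \emph{rank} $r(\bT)$ is the largest number of vertex-disjoint routes that end in $\bT$. By Menger's theorem, it is also the least size of a set that determines $\bT$. It is the rank function of a matroid on $\bN$, known as a strict gammoid~\cite{perfect,mason}. In particular, $r$ is monotone and submodular, and $r(\bN)=|\bU|$. As usual, $\spn(\bT)=\{X: r(\bT\cup\{X\})=r(\bT)\}$, and a \emph{flat} is a set that equals its span. We have $\spn(\emptyset)=\emptyset$. We also have $\dt(\bT)\subseteq\spn(\bT)$, since a set that determines $\bT$ determines $\dt(\bT)$.

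\begin{definition}
The ``frontier'' $\fr(\bF)$ of a flat $\bF$ contains the variables of $\bF$ that are exogenous or have a parent outside $\bF$. We write $\bT^*=\fr(\spn(\bT))$.
\end{definition}

Frontiers are the closest sets of~\cite{kw}. We need the following properties.

\begin{lemma}\label{lem:flat}
Let $\bF$ be a flat.
\begin{enumerate}
\item[(a)] $\fr(\bF)$ is the only set of at most $r(\bF)$ variables that determines $\bF$. Moreover, $|\fr(\bF)|=r(\bF)$ and $\dt(\fr(\bF))=\bF$.
\item[(b)] If $\bF'\subseteq\bF$ is a flat, then $\fr(\bF)\cap\bF'\subseteq\fr(\bF')$.
\item[(c)] A set $\bS$ is a frontier iff no other set of at most $|\bS|$ variables determines it. Subsets of frontiers are frontiers.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $\bS$ determine $\bF$, with $|\bS|\le r(\bF)$; such a set exists. Then $\dt(\bS)$ includes $\bF$ and has rank at most $r(\bF)$, so it equals $\bF$. Hence $\fr(\bF)\subseteq\bS$. The first variable of $\bF$ on any route is in $\fr(\bF)$, so $\fr(\bF)$ determines $\bF$ and has at least $r(\bF)$ members. Thus $\bS=\fr(\bF)$.

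(b) A parent outside $\bF$ is outside $\bF'$.

(c) A frontier has the stated property by (a). Conversely, $\bS^*$ determines $\bS$ and has size $r(\bS)\le|\bS|$, so the property forces $\bS=\bS^*$. Now let $\bS_0$ be a subset of a frontier $\bS$, and let $\bS'$ determine $\bS_0$ with $|\bS'|\le|\bS_0|$. Then $(\bS\setminus\bS_0)\cup\bS'$ determines $\bS$ and is no larger, so it equals $\bS$. This gives $\bS'=\bS_0$.
\end{proof}

\begin{lemma}\label{lem:cut}
Let $(\bL,\bR)$ partition $\bN$, and put $\bF_1=\spn(\fam(\bL))$ and $\bF_2=\spn(\fam(\bR))$. Then
\[
r(\bF_1)+r(\bF_2)\le|\bU|+r(\partial\bL)
\qquad\mbox{and}\qquad
\bF_1\cap\bF_2=\spn(\partial\bL).
\]
\end{lemma}

\begin{proof}
Put $\bK=\partial\bL$. Take $r(\bF_1)$ disjoint routes into $\fam(\bL)$, each stopped at its first variable in $\fam(\bL)$. At least $r(\bF_1)-|\bU\cap\bL|$ of them start in $\bR$. Such a route stays in $\bR$, since each later variable on it has a parent outside $\fam(\bL)$. It therefore ends in $\bK$. By symmetry, at least $r(\bF_2)-|\bU\cap\bR|$ disjoint routes stay in $\bL$ and end in $\bK$. The two collections are disjoint, which proves the inequality.

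Clearly $\spn(\bK)\subseteq\bF_1\cap\bF_2$. Let $X\in\bF_1\cap\bF_2$, say $X\in\bL$. Submodularity, applied to $\fam(\bL)$ and $\fam(\bR)\cup\{X\}$, gives
$r(\bK\cup\{X\})+|\bU|\le r(\bF_1)+r(\bF_2)\le|\bU|+r(\bK)$.
Hence $X\in\spn(\bK)$.
\end{proof}

\head{Plain Jointrees}
A \emph{plain jointree} is a rooted full binary tree with one leaf for each variable; it is a dtree in the terminology of~\cite{book}. Let $\bX_i$ be the variables whose leaves are at or below node $i$, and put $\sep(i)=\partial\bX_i$. The leaf of $X$ has cluster $\cls(i)=\fam(X)$. A node with children $c_1,c_2$ has cluster $\cls(i)=\sep(c_1)\cup\sep(c_2)$, which consists of the variables that occur in families of at least two branches at $i$.

The \emph{rank} of a plain jointree is the least $k$ such that all families have size at most $k$ and all clusters have rank at most $k$. Let $\kappa$ be the least rank of a plain jointree for $\cg$. We put
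\[
\bB_i=\spn(\cls(i)),\qquad \bI_i=\fr(\bB_i),\qquad \bE_i=\spn(\sep(i)).
\]

\begin{lemma}\label{lem:rip}
For each variable $X$, the nodes $i$ with $X\in\bB_i$ form a subtree. If $j$ is the parent of $i$, then $\bB_i\cap\bB_j=\bE_i$.
\end{lemma}

\begin{proof}
Clusters at or below $i$ lie in $\fam(\bX_i)$, and all other clusters lie in $\fam(\bN\setminus\bX_i)$. By Lemma~\ref{lem:cut}, a variable that is in the span of a cluster of each kind belongs to $\bE_i$. Conversely, $\sep(i)\subseteq\cls(i)\cap\cls(j)$, so $\bE_i\subseteq\bB_i\cap\bB_j$.
\end{proof}

To construct thinned jointrees, we use a looser structure. A \emph{layout} is a tree whose nodes carry sets of variables, called bags, and may host a family included in their bag. Every family has a host, which is unique for exogenous variables. Each node whose bag contains $X$ is joined to a host of $\fam(X)$ by a path whose bags all contain $X$.

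A layout with bags of size at most $b$ shows that $w+1\le b$. Indeed, move each hosted family to a new leaf whose bag is that family, and repeatedly delete leaves that host nothing. Split nodes of degree above three into copies. Label each edge with the intersection of its two bags, and suppress nodes of degree two, intersecting their labels. Finally, intersect each label with the separator of its edge. These steps preserve the paths that Definition~\ref{def:thin} requires, and each resulting cluster lies in a bag.

For $X\in\dt(\bS)\setminus\bS$, define a tree $\Delta(X,\bS)$ recursively. Its root has bag $\bS\cup\fam(X)$, hosts $\fam(X)$, and has a subtree $\Delta(P,\bS)$ for each $P\in\pa(X)\setminus\bS$. All bags include $\bS$, only families of endogenous variables are hosted, and the path condition holds for every variable outside $\bS$.

\begin{thm}\label{thm:rank}
$\kappa\le w+1\le2\kappa$.
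\end{thm}

\begin{proof}
Take a thinned jointree of width $w$, so all families have size at most $w+1$. Select one host for each family. Subdivide an edge that lies between two selected hosts, and make the new node the root, with the edge's thinned separator as its cluster. Pruning to the selected hosts and suppressing nodes with one child gives a plain jointree.

Let $i$ be an internal node of this tree and let $\bC$ be its cluster in the thinned jointree. We claim that $\bC$ determines $\cls(i)$. Suppose a route $X_0\to\cdots\to X_t$ avoids $\bC$, and $X_t$ occurs in a family hosted in a branch $\beta$ of the thinned jointree at $i$. The path required for $X_t$ by Definition~\ref{def:thin} cannot pass through $i$, so $\beta$ has a host of $\fam(X_t)$. This family contains $X_{t-1}$. Repeating the argument, $\beta$ has the unique host of $\fam(X_0)$. Only one branch can do so, and hence $X_t\notin\cls(i)$. This proves $\kappa\le w+1$.

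Conversely, turn a plain jointree of rank $\kappa$ into a layout as follows. An internal node $i$ gets bag $\bI_i$. The leaf $i$ of $X$ gets bag $\bI_i\cup\fam(X)$ and hosts $\fam(X)$, and we attach $\Delta(P,\bI_i)$ to it for each $P\in\pa(X)\setminus\bI_i$. Each edge $ij$ is subdivided by a node with bag $\bI_i\cup\bI_j$. To this node we attach $\Delta(X,\bI_j)$ for each $X\in\bI_i\cap(\bB_j\setminus\bI_j)$, and likewise with $i$ and $j$ exchanged. All bags have size at most $2\kappa$.

It suffices to check the path condition at node $i$ for $X\in\bI_i$. Walk from $i$ to the leaf of $X$. By Lemma~\ref{lem:rip}, every original node $j$ on the walk has $X\in\bB_j$. If they all have $X\in\bI_j$, we reach a host. Otherwise, just before the first node $j$ with $X\notin\bI_j$, we can enter $\Delta(X,\bI_j)$, whose root is a host.
\end{proof}

\section{Sharing Causal Mechanisms}
\label{sec:share}

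Theorem~\ref{thm:rank} does not yet give circuits of linear size. A flat $\bB_i$ may contain a constant fraction of all variables, so computing it from $\bI_i$ at every node can take quadratic work. We now show that each variable is computed in only a few different ways across all nodes. Fix an integer $k\ge1$.

\begin{definition}
A ``support'' of $\bT$ is a frontier that determines $\bT$ and has no proper subset that does. Let $\Sup_k(\bT)$ be the set of supports of $\bT$ with at most $k$ variables.
\end{definition}

We write $\Sup_k(X)$ for $\Sup_k(\{X\})$. By Lemma~\ref{lem:flat}(c),
\begin{equation}\label{eq:sup}
\mbox{a frontier of size at most $k$ determines $\bT$ iff it includes a member of $\Sup_k(\bT)$.}
\end{equation}
Supports are important separators in the sense of Marx~\cite{marx}. The next bound is the known one for such separators~\cite{cll}, and we adapt its proof to our setting.

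\begin{lemma}\label{lem:count}
$|\Sup_k(\bT)|\le4^k$.
\end{lemma}

\begin{proof}
Let $\bQ$ be a frontier that determines $\bT$, and let $\bP\subseteq\bQ$. Let $\Sup[\bQ,\bP]$ contain the sets $\bS\in\Sup_k(\bT)$ with $\bP\subseteq\bS$ and $\bQ\subseteq\dt(\bS)$. Since $\Sup_k(\bT)=\Sup[\bT^*,\emptyset]$, it suffices to show $|\Sup[\bQ,\bP]|\le2^{2k-|\bQ|-|\bP|}$. We use downward induction on $|\bQ|+|\bP|$.

If $|\bQ|>k$, the collection is empty because $r(\bQ)=|\bQ|$. Otherwise, if $\bP=\bQ$, its only possible member is $\bQ$, by minimality. In the remaining case, pick $X\in\bQ\setminus\bP$. Members that contain $X$ lie in $\Sup[\bQ,\bP\cup\{X\}]$. Suppose a member $\bS$ omits $X$. Then $X$ is endogenous and its parents lie in the flat $\dt(\bS)$. So $\bQ'=(\bQ\cup\pa(X))^*$ satisfies $\dt(\bQ')\subseteq\dt(\bS)$. We have $|\bQ'|>|\bQ|$, since $X$ has a parent outside the flat $\dt(\bQ)$. We have $\bP\subseteq\bQ'$ by Lemma~\ref{lem:flat}(b). Hence all members that omit $X$ lie in $\Sup[\bQ',\bP]$. Each of the two cases contributes at most half of the claimed bound.
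\end{proof}

We must list the supports of all variables without searching the graph once per variable. We propagate them in topological order. Abboud et al.~\cite{abboud} propagate extremal cuts in this way, with a $2^{O(k^2)}$ dependence on $k$. The pruning rule below keeps the dependence single-exponential.

\begin{thm}\label{thm:oracle}
If families have size at most $k$, all lists $\Sup_k(X)$ can be computed in total time $2^{O(k)}n$. Given a nonempty set $\bT$, one can then decide whether $r(\bT)\le k$, and if so compute $\bT^*$ and $r(\bT)$, in time $2^{O(k)}|\bT|$.
\end{thm}

\begin{proof}
We first compute $\Sup_k(\bT)$ for $\bT=\bT_1\cup\bT_2$, given $\Sup_k(\bT_1)$, $\Sup_k(\bT_2)$ and the lists of all variables in $\bT$ and their ancestors. A \emph{candidate} is a set $\bS_1\cup\bS_2$ of size at most $k$ with $\bS_a\in\Sup_k(\bT_a)$. There are at most $16^k$ candidates. Each determines $\bT$ and consists of variables in $\bT$ or their ancestors. By~(\ref{eq:sup}) and minimality, every member of $\Sup_k(\bT)$ is a candidate.

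Say that $\bS'$ \emph{certifies} $Y$ if it includes a member of $\Sup_k(Y)$. Discard every candidate $\bS$ for which another candidate $\bS'$ certifies at least $|\bS'|$ variables of $\bS$. This takes time $2^{O(k)}$. We claim that exactly the supports survive.

Suppose a support $\bS$ is discarded because of $\bS'$. The certified subset of $\bS$ is a frontier, is determined by $\bS'$, and is at least as large as $\bS'$. By Lemma~\ref{lem:flat}(c), it equals $\bS'$. This contradicts the minimality of $\bS$.

Now suppose candidate $\bS$ is not a support. Let $\bS_0\subseteq\bS$ be a minimal set that determines $\bT$, and let $\bS'\subseteq\bS_0^*$ be a support of $\bT$. Then $\bS'$ is another candidate and $|\bS'|\le|\bS_0|$. Take $Y\in\bS_0$. By minimality, some route to $\bT$ meets $\bS_0$ only at $Y$. Let $\pi$ be its part strictly after $Y$. Each variable on $\pi$ lies in $\dt(\bS_0)\setminus\bS_0$, as otherwise some route to $\bT$ would avoid $\bS_0$. Such a variable is endogenous with all its parents in $\spn(\bS_0)$, so it is not in $\bS_0^*$. Thus $\pi$ avoids $\bS'$. Any route to $Y$, followed by $\pi$, must meet $\bS'$. Hence $\bS'$ determines $Y$, and certifies it by~(\ref{eq:sup}). So $\bS'$ certifies all of $\bS_0$, and $\bS$ is discarded.

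Process the variables in topological order. An exogenous $X$ has the single support $\{X\}$. For an endogenous $X$, compute $\Sup_k(\pa(X))$ by fewer than $k$ unions. These are exactly the members of $\Sup_k(X)$ other than $\{X\}$. By Lemma~\ref{lem:flat}(c), $\{X\}$ is a support iff $r(\pa(X))\ge2$, that is, iff $\Sup_k(\pa(X))$ contains no singleton.

To answer a query, compute $\Sup_k(\bT)$ by $|\bT|-1$ unions. It is nonempty iff $r(\bT)\le k$. In that case its unique smallest member is $\bT^*$, since $\spn(\bT)$ is the only flat of rank $r(\bT)$ that includes $\bT$.
\end{proof}

\section{Compiling Plain Jointrees Into Circuits}
\label{sec:compile}

The mechanisms are unknown at compile time, so the circuit must access tables at positions that it computes itself. We use the standard technique of batching such accesses through a sorting network~\cite{ns}.

\head{Table Access}
A \emph{bit} is a pair of gates with values $(a,\bar a)$, where $a\in\{0,1\}$ and $\bar a=1-a$. Negation swaps the pair, conjunction is $(ab,\ \bar a+a\bar b)$, and $ax+\bar ay$ selects one of two numbers. Hence Boolean operations and selections need $O(1)$ gates and no subtraction.

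\begin{lemma}\label{lem:access}
Let $\ell\ge\max(1,\log M)$. Consider at most $M$ fixed, distinct addresses of $\ell$ bits, and at most $M$ computed keys, each equal to some address. Each of the following tasks needs $O(M\ell^3)$ gates.
\emph{Read:} given an entry of $O(\ell)$ numbers for each address, output the entry of each key.
\emph{Accumulate:} given a number for each key, output for each address the sum over the keys equal to it.
\end{lemma}

\begin{proof}
Make a record for each address and each key, holding its $\ell$ bits, its type, its original position and its data. Sort the records by their $\ell$ bits, breaking ties by type. Batcher's network~\cite{batcher} does this with $O(M\ell^2)$ comparators, each of which needs $O(\ell)$ gates. To read, put each address before its keys, and let each key copy the data of the preceding record. To accumulate, put each address after its keys with data $0$, and keep a running sum that restarts whenever the $\ell$ bits change. A second sort restores the original positions.
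\end{proof}

\head{Completions}
Let $\bS$ be a frontier. An instantiation $\bs$ of $\bS$ has a unique extension to $\dt(\bS)$ that satisfies the mechanisms of $\dt(\bS)\setminus\bS$. We call it the \emph{completion} $\hat\bs$, and write $\hat\bs[\bT]$ for its restriction to $\bT$. If $\bF\subseteq\dt(\bS)$ is a flat, Lemma~\ref{lem:flat}(b) gives $\bF\setminus\fr(\bF)\subseteq\dt(\bS)\setminus\bS$. Therefore
\begin{equation}\label{eq:comp}
\hat\bs[\bF]\mbox{ is the completion of }\hat\bs[\fr(\bF)].
\end{equation}

\begin{thm}\label{thm:circuit}
If $\cg$ has a plain jointree of rank at most $k$, then it has a circuit of size $O(n(4D)^kk^3\log^3D)$. Given the jointree and the frontiers of all $\bB_i$ and $\bE_i$, the circuit can be built in time $D^{O(k)}n$.
\end{thm}

\begin{proof}
Encode values in binary, and use Lemma~\ref{lem:access} with $M=D^k$ and $\ell=k\lceil\log D\rceil$. The circuit has three stages.

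\emph{Mechanisms.} For each endogenous $X$ and parent instantiation $\bp$, compute the bits of the value that the mechanism assigns to $X$. A bit is the sum of $\theta_{x|\bp}$ over values $x$ that have a $1$ in its position, paired with the sum over the other values. This takes $O(nD^k\log D)$ gates.

\emph{Shared tables.} For each $X$ in topological order and each $\bS\in\Sup_k(X)$, compute a table that holds the bits of $\hat\bs[X]$ for all instantiations $\bs$ of $\bS$. The table is constant if $\bS=\{X\}$. Otherwise $\bS$ determines each parent $P$ of $X$, so it includes some $\bS_P\in\Sup_k(P)$. By~(\ref{eq:comp}) with $\bF=\dt(\bS_P)$, the value $\hat\bs[P]$ is in the table of $(P,\bS_P)$, at a position known at compile time. One batch of reads from the mechanism of $X$ now fills the table of $(X,\bS)$. By Lemma~\ref{lem:count}, this stage has $O(n4^kM\ell^3)$ gates.

By~(\ref{eq:sup}) and~(\ref{eq:comp}), the value $\hat\bc[X]$ is now available, with no further gates, for every node $i$, every instantiation $\bc$ of $\bI_i$ and every $X\in\bB_i$.

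\emph{Messages.} Assign $f_X\lambda_X$ to the leaf of $X$. Also assign to each node $i$ the factor $\psi_i=\prod_{Y\in\bB_i\setminus\bI_i}f_Y$, viewed as a factor over $\bB_i$. Mechanisms are $0/1$-valued, so these replicas leave the product of all factors unchanged, as observed in~\cite{ecai}. They are used only in the analysis. By Lemma~\ref{lem:rip}, ordinary variable elimination applies with clusters $\bB_i$ and separators $\bE_i$. Its messages are
\[
\mu_i=\sum_{\bB_i\setminus\bE_i}\psi_i\,h_i,
\]
where $h_i=f_X\lambda_X$ at the leaf of $X$, and $h_i=\mu_{c_1}\mu_{c_2}$ at a node with children $c_1,c_2$. The root has $\bE_i=\emptyset$, and its message is the required output.

We compute only the numbers $m_i(\bs)=\mu_i(\hat\bs)$, for instantiations $\bs$ of $\fr(\bE_i)$. The factor $\psi_i$ is $1$ on the completions $\hat\bc$ of instantiations of $\bI_i$, and $0$ elsewhere. By~(\ref{eq:comp}), $\hat\bc[\bE_i]=\hat\bs$ iff $\hat\bc[\fr(\bE_i)]=\bs$. Hence
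\[
m_i(\bs)=\sum_{\bc\,:\ \hat\bc[\fr(\bE_i)]=\bs}h_i(\hat\bc).
\]
At an internal node,~(\ref{eq:comp}) also gives
$h_i(\hat\bc)=m_{c_1}(\hat\bc[\fr(\bE_{c_1})])\cdot m_{c_2}(\hat\bc[\fr(\bE_{c_2})])$.
At the leaf of $X$, $h_i(\hat\bc)$ is the entry of $f_X\lambda_X$ at $\hat\bc[\fam(X)]$. So each of the $2n-1$ nodes needs at most two batches of reads, $M$ multiplications and one accumulation.

The total size is $O(n4^kM\ell^3)$. The construction time follows from Theorem~\ref{thm:oracle}.
\end{proof}

\section{Constructing Plain Jointrees}
\label{sec:find}

We build a plain jointree from the top, by repeatedly splitting a \emph{piece} $\bX\subseteq\bN$ into nonempty parts $\bZ_1$ and $\bZ_2$. The resulting node has cluster $\partial\bZ_1\cup\partial\bZ_2$. For near-linear time, the work on a piece must be proportional to its size, even though ranks depend on routes through the entire graph. We achieve this by using flows inside the piece and Theorem~\ref{thm:oracle} on its boundary.

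\head{The Cost of a Split}
Fix a piece $\bX$ and put $\bT=\partial\bX$. Variables in $\fam(\bX)\setminus\bT$ are \emph{inner}; they all belong to $\bX$. Let $\bA$ be the inner exogenous variables. A directed path in $\fam(\bX)$ is \emph{local} if all its variables, except possibly the first, are inner.

Fix sets $\bT_1,\bT_2\subseteq\bT$. The \emph{cost} of a partition $(\bZ_1,\bZ_2)$ of $\bX$, where we allow empty parts, is the least value of $|\bS_1|+|\bS_2|$ such that
\begin{itemize}
\item $\bS_1$ meets every local path from $(\bT\setminus\bT_1)\cup(\bA\cap\bZ_2)$ to $\fam(\bZ_1)$, and
\item $\bS_2$ meets every local path from $(\bT\setminus\bT_2)\cup(\bA\cap\bZ_1)$ to $\fam(\bZ_2)$.
\end{itemize}

\begin{lemma}\label{lem:cost}
(a) A partition of cost $c$ has $r(\partial\bZ_a)\le r(\bT_a)+c$ for $a=1,2$, and $r(\partial\bZ_1\cup\partial\bZ_2)\le r(\bT)+c$.

(b) Let $\bL,\bR,\bF_1,\bF_2$ be as in Lemma~\ref{lem:cut}. If $\bT_a\supseteq\bT\cap\bF_a$ for $a=1,2$, then $(\bX\cap\bL,\bX\cap\bR)$ has cost at most $r(\partial\bL)$.
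\end{lemma}

\begin{proof}
(a) By symmetry, it suffices to show that $\bT_1\cup\bS_1\cup\bS_2$ determines $\partial\bZ_1$. Follow a route to $Y\in\partial\bZ_1$ backwards. Parents of inner variables are in $\fam(\bX)$, so either we reach a variable of $\bT$, or the whole route is inner. In the first case we have traced a local path from $\bT$ to $\fam(\bZ_1)$, which starts in $\bT_1$ or meets $\bS_1$. In the second case $Y$ is inner, so $Y\in\fam(\bZ_1)\cap\fam(\bZ_2)$. The route is then a local path from $\bA\cap\bZ_1$ or from $\bA\cap\bZ_2$, and it meets $\bS_2$ or $\bS_1$.

(b) Take $\bS_1=\fr(\bF_1)\setminus(\bU\cap\bL)$ and $\bS_2=\fr(\bF_2)\setminus(\bU\cap\bR)$. Their sizes add to $r(\bF_1)+r(\bF_2)-|\bU|\le r(\partial\bL)$. A path that $\bS_1$ must meet ends in $\bF_1$, and it starts outside $\bF_1$ or in $\bU\cap\bR$. Its first variable in $\bF_1$ is therefore in $\bS_1$. The argument for $\bS_2$ is symmetric.
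\end{proof}

Costs are cut values in a network made of two opposite copies of the piece, similar to the one used for trek separation~\cite{trek}. It has a source $\sigma$, a sink $\tau$, nodes $Y^+$ and $Y^-$ of capacity $1$ for $Y\in\fam(\bX)$, and a node $[X]$ of infinite capacity for $X\in\bX$. Its arcs have infinite capacity:
\[
\begin{array}{ll}
P^+\to Y^+\mbox{ and }Y^-\to P^- & \mbox{for inner $Y$ and $P\in\pa(Y)$;}\\
Y^+\to[X]\to Y^- & \mbox{for $X\in\bX$ and $Y\in\fam(X)$;}\\
U^-\to[U]\to U^+ & \mbox{for $U\in\bA$;}\\
\sigma\to Y^+ & \mbox{for $Y\in\bT\setminus\bT_2$;}\\
Y^-\to\tau & \mbox{for $Y\in\bT\setminus\bT_1$.}
\end{array}
\]
As usual, a node of capacity $1$ is implemented as an arc. A cut \emph{induces} the partition in which $\bZ_1$ contains the variables $X$ with $[X]$ on the source side.

Given $(\bZ_1,\bZ_2)$, consider the paths from $\{\sigma\}\cup[\bZ_1]$ to $\{\tau\}\cup[\bZ_2]$ that have no bracketed node in their interior. Those in the positive copy are the local paths that $\bS_2$ must meet. Those in the negative copy are the reversals of the local paths that $\bS_1$ must meet. There are no others. Hence \emph{the cost of a partition is the least capacity of a cut that induces it.} We can \emph{pin} $X$ to $\bZ_1$ or to $\bZ_2$ by adding an infinite arc $\sigma\to[X]$ or $[X]\to\tau$.

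Assume from now on that families have size at most $k$. The network then has size $O(k|\bX|)$, and so an augmenting path takes time $O(k|\bX|)$. The set $\bT$ takes the same time to compute: for each variable of $\fam(\bX)$, compare its number of occurrences in families of $\bX$ with its precomputed total.

\head{Splitting a Piece}
Following Reed's scheme for treewidth~\cite{reed}, we use one kind of split to reduce the boundary and another to reduce the size. Both analyses use a standard fact. If $\kappa\le k$ and $|\bW|\ge2$, there is a partition $(\bL,\bR)$ of $\bN$ with
\begin{equation}\label{eq:bal}
r(\partial\bL)\le k,\qquad |\bW\cap\bL|\ge|\bW|/3,\qquad |\bW\cap\bR|\ge|\bW|/3.
\end{equation}
To see this, descend an optimal plain jointree, always to a child with the most variables of $\bW$, and let $\bL$ be the first set $\bX_i$ that has at most $2|\bW|/3$ of them. The algorithms do not know this partition.

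\begin{lemma}\label{lem:narrow}
Suppose $\kappa\le k$ and $9k<r(\bT)\le10k$. There is a randomized trial of time $2^{O(k)}|\bX|$ that, with probability at least $4^{-20k}$, finds a split with $r(\partial\bZ_a)<r(\bT)$ for $a=1,2$ and a cluster of rank at most $12k$.
\end{lemma}

\begin{proof}
Start with $\bT_1=\bT_2=\emptyset$. While the network has a flow of value $2k$, take $2k$ paths from $\sigma$ to $\tau$ that share no node of capacity $1$. Each has a first node $Y^+$ and a last node $Y^-$ in its interior. Choose one of these $4k$ ends uniformly. If it is a first node $Y^+$, replace $\bT_2$ by $\bT\cap\spn(\bT_2\cup\{Y\})$. If it is a last node $Y^-$, enlarge $\bT_1$ in the same way. Each round increases $r(\bT_1)+r(\bT_2)$, so there are at most $20k$ rounds. At the end, take the partition induced by a minimum cut, whose cost is below $2k$, and accept it if it meets the stated bounds. Spans within $\bT$ and ranks are computed by Theorem~\ref{thm:oracle} with parameter $12k$, representing each $\bT_a$ by the at most $10k$ variables chosen for it. This gives the time bound. An accepted partition has no empty part, since neither part equals $\bX$.

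For the analysis, choose $\bW\subseteq\bT$ with $|\bW|=r(\bW)=r(\bT)$, and take $(\bL,\bR)$ from~(\ref{eq:bal}). Put $\bT_a^\circ=\bT\cap\bF_a$, with $\bF_a$ as in Lemma~\ref{lem:cut}. By submodularity, $r(\bP)+r(\bQ)-r(\bP\cup\bQ)$ is nondecreasing in $\bP$ and in $\bQ$. Since $\bT_1^\circ\cup\bT_2^\circ=\bT$, we get
\[
r(\bT_1^\circ)+r(\bT_2^\circ)-r(\bT)\le r(\bF_1)+r(\bF_2)-|\bU|\le k.
\]
Each $\bT_a^\circ$ includes a third of $\bW$, so it has rank at least $r(\bT)/3$. Hence each has rank at most $2r(\bT)/3+k$.

Call a first node $Y^+$ good if $Y\in\bT_2^\circ$, and a last node $Y^-$ good if $Y\in\bT_1^\circ$. A path with no good end is also a path in the network for $(\bT_1^\circ,\bT_2^\circ)$. By Lemma~\ref{lem:cost}(b), that network has a cut of capacity at most $k$. So at least $k$ of the $2k$ paths have a good end, and each choice is good with probability at least $1/4$. If all choices are good, then $\bT_a\subseteq\bT_a^\circ$ throughout, because $\bF_a$ is a flat. Lemma~\ref{lem:cost}(a) then gives $r(\partial\bZ_a)\le2r(\bT)/3+3k<r(\bT)$, and a cluster of rank at most $r(\bT)+2k\le12k$.
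\end{proof}

The second kind of split samples terminals, an idea used for balanced separators in~\cite{fm}.

\begin{lemma}\label{lem:halve}
Suppose $\kappa\le k$ and $m=|\bX|\ge2$. There is a randomized trial of time $k^{O(1)}m$ that, with probability at least $144^{-k}$, finds a split with $|\bZ_1|,|\bZ_2|\ge m/8$ and a cluster of rank at most $r(\bT)+k$.
\end{lemma}

\begin{proof}
Use $\bT_1=\bT_2=\bT$. By Lemma~\ref{lem:cost}(a), it suffices to find a balanced partition of cost at most $k$. In each round, compute a maximum flow, and give up if its value exceeds $k$. The source sides of minimum cuts are exactly the sets that contain $\sigma$, omit $\tau$ and have no outgoing residual arc~\cite{pq}. List first the nodes reachable from $\sigma$ in the residual graph, and last the nodes that reach $\tau$. Between these two groups, list the remaining strong components in reverse topological order. This divides $\bX$ into possibly empty blocks. No minimum cut splits a block, and each nonempty proper prefix of the list is the source side of a minimum cut.

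If no block has more than $3m/4$ variables, the first prefix with at least $m/8$ variables has at most $7m/8$, and we return it. Otherwise choose $X_1,X_2\in\bX$ uniformly and independently, pin $X_a$ to $\bZ_a$, and start another round. We pin at most $k$ pairs.

Take $(\bL,\bR)$ from~(\ref{eq:bal}) with $\bW=\bX$. A block with more than $3m/4$ variables has more than $m/12$ from each of $\bL$ and $\bR$. Call a pair good if both variables are in this block, $X_1\in\bL$ and $X_2\in\bR$. This has probability at least $1/144$. Pinning a good pair excludes all current minimum cuts, so it increases the flow value. As long as all pairs are good, the value stays at most $k$ by Lemma~\ref{lem:cost}(b). After $k$ good pairs there can be no further good pair, and hence no large block. So the trial succeeds if all its pairs are good.
\end{proof}

\begin{thm}\label{thm:find}
Given only $\cg$, one can compute a plain jointree, with the frontiers of all $\bB_i$ and $\bE_i$, as follows:
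\begin{enumerate}
\item[(a)] of rank at most $12\kappa$ in time $2^{O(\kappa)}n\log n$, with probability at least $0.99$;
\item[(b)] of rank at most $5\kappa$ in time $2^{O(\kappa)}n^2$, deterministically.
\end{enumerate}
\end{thm}

\begin{proof}
We try $k$ in increasing order, starting at the largest family size.

(a) Apply Theorem~\ref{thm:oracle} with parameter $12k$. Starting from $\bN$, split pieces until they are singletons. Repeat the trial of Lemma~\ref{lem:narrow} until it succeeds if $r(\partial\bX)>9k$, and the trial of Lemma~\ref{lem:halve} otherwise. Every piece has $r(\partial\bX)\le10k$, and every cluster has rank at most $12k$. Along a branch there are $O(\log n)$ splits of the second kind, and at most $k$ consecutive splits of the first kind. The sizes of all pieces therefore add to $O(kn\log n)$. If $k\ge\kappa$, the expected time is $2^{O(k)}n\log n$. This includes computing the frontiers by Theorem~\ref{thm:oracle}, as the cluster of $\bX$ has at most $k|\bX|$ variables. We move to $k+1$ after $100$ times this bound. By Markov's inequality, we finish at some $k\le\kappa$ with probability at least $0.99$.

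(b) Put $\gamma(\bZ)=r(\partial\bZ)$, a symmetric function. For the piece $\bN$ we have $\bT=\emptyset$, so Lemma~\ref{lem:cost} shows that $\gamma(\bZ)$ is exactly the cost of $(\bZ,\bN\setminus\bZ)$. Cut capacity is submodular, and intersecting or uniting source sides does the same to the induced sets. Hence $\gamma$ is submodular. Under given pins, we can test whether its minimum is at most $4k$, and if so find the minimum and the largest minimizer, in time $k^{O(1)}n$. We can now follow Oum and Seymour~\cite{os}, keeping $\gamma(\bX)\le4k$ for every piece.

If $\gamma(\bX)\le3k$, split off one variable. Both boundaries and the cluster have rank at most $4k$. Otherwise, for $\bW\subseteq\bN\setminus\bX$, let
\[
g(\bW)=\min\{\gamma(\bZ):\bW\subseteq\bZ\subseteq\bN\setminus\bX\}.
\]
This function is subadditive, and is at most $k$ on singletons. Start with $\bW=\emptyset$. While $g(\bW)\le3k$, the largest minimizer omits some variable of $\bN\setminus\bX$, and adding this variable to $\bW$ increases $g$. We thus get $|\bW|\le3k+1$ and $g(\bW)>3k$. By pinning $\bW$ in all possible ways, search for a set $\bZ\subseteq\bN$ with
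\[
\gamma(\bZ)\le k,\qquad g(\bW\cap\bZ)>k,\qquad g(\bW\setminus\bZ)>k.
\]
Such a set exists if $\kappa\le k$. Indeed, in an optimal plain jointree take a lowest node $i$ with $g(\bW\cap\bX_i)>k$. It is not a leaf, so $g(\bW\cap\bX_i)\le2k$, and therefore $g(\bW\setminus\bX_i)>k$. If the search fails, we move to $k+1$.

Split $\bX$ into $\bX\cap\bZ$ and $\bX\setminus\bZ$. Symmetry gives $\gamma(\bX\cup\bZ)\ge g(\bW\setminus\bZ)>\gamma(\bZ)$, so submodularity gives $\gamma(\bX\cap\bZ)<\gamma(\bX)$. Likewise $\gamma(\bX\setminus\bZ)<\gamma(\bX)$. In particular, both parts are nonempty. The cluster lies in $\partial\bX\cup\partial\bZ$, which has rank at most $5k$. There are $n-1$ splits, and each takes time $2^{O(k)}n$, including its frontiers.
\end{proof}

\section{The Complexity of Compiling Causal Graphs}
\label{sec:main}

We now state the main result. Parts (a) and (b) give causal treewidth the guarantees known for treewidth, up to a logarithmic factor in compilation time and the constants in the exponents. Parts (c) and (d) show that these guarantees follow neither from treewidth nor from \VEC.

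\begin{thm}\label{thm:main}
Let $\cg$ be a causal graph with $n$ variables of cardinality at most $D$ and causal treewidth $w$.
\begin{enumerate}
\item[(a)] $\cg$ has a circuit of size $O(n(4D)^{w+1}w^3\log^3D)$.
\item[(b)] Given only $\cg$ and the cardinalities, a circuit of size $D^{O(w)}n$ can be compiled in time $D^{O(w)}n\log n$ with probability at least $0.99$, and in time $D^{O(w)}n^2$ deterministically. Any circuit returned is correct. Under the same guarantees, the two compilers approximate $w+1$ within factors $24$ and $10$, respectively.
\end{enumerate}
Moreover, each of the following holds for infinitely many $n$.
\begin{enumerate}
\item[(c)] Some causal graph with $n$ variables and maximum degree $3$ has causal treewidth $2$ and treewidth $\Omega(n)$.
\item[(d)] Some causal graph with $n$ binary variables has causal treewidth at most $3$, and hence a circuit of size $O(n)$, while \VEC\ constructs $2^{\Omega(\sqrt{n/\log n})}$ factor entries on every thinned jointree.
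\end{enumerate}
\end{thm}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:rank} and~\ref{thm:circuit}. For (b), apply Theorem~\ref{thm:circuit} to the output of Theorem~\ref{thm:find}. If that jointree has rank $\rho$, then $w+1\le2\kappa\le2\rho$. On the other hand, $2\rho$ is at most $24(w+1)$ or $10(w+1)$, respectively.

(c) Let $H$ be a connected cubic expander on $m$ vertices, so its treewidth is $\Omega(m)$~\cite{gm}. Direct a spanning tree of $H$ away from a vertex $U$. Replace each other edge $PQ$ by $P\to Z\leftarrow Q$, where $Z$ is new. The result has $n=3m/2+1$ variables and maximum degree $3$. Its moral graph has $H$ as a minor, so its treewidth is $\Omega(n)$.

For a layout, take a central node with bag $\{U\}$ that hosts $\fam(U)$, and attach $\Delta(X,\{U\})$ for every other vertex $X$ of $H$. For each new $Z$, attach a node with bag $\{U,P,Q\}$ to the center. To this node attach a host with bag $\fam(Z)$, and $\Delta(X,\{U\})$ for $X\in\{P,Q\}\setminus\{U\}$. All bags have size at most $3$. Since $|\fam(Z)|=3$, we get $w=2$.

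(d) In the pebble game on a DAG, one may place a pebble on a vertex whose parents all carry pebbles, and may remove any pebble. Paul, Tarjan and Celoni~\cite{ptc} constructed arbitrarily large DAGs with $n-1$ vertices and in-degree at most $2$, in which pebbling some vertex requires $\Omega(n/\log n)$ pebbles at one time. Obtain $\cg$ by adding a variable $U$ as the parent of all roots. Attaching $\Delta(X,\{U\})$ for every $X\ne U$ to a host with bag $\{U\}$ shows that $w\le3$.

Consider a thinned jointree for $\cg$ with $m$ leaves and largest cluster size $b$. A \emph{copy} of $X$ is a maximal subtree whose separators all contain $X$ and which includes a host of $\fam(X)$. Select one such host in each copy. The parents of the copy are the copies of the parents of $X$ that contain this host; they exist by Definition~\ref{def:thin}. This defines a DAG $\cg'$ with at most $m$ vertices and in-degree at most $2$. Each jointree node lies in at most $b$ copies, so the jointree is a tree decomposition of $\cg'$ with bags of size at most $b$. Every variable has a copy, and a pebbling of $\cg'$ gives one of $\cg$, by keeping a pebble on $X$ while some copy of $X$ has one.

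We pebble $\cg'$ by the separator method of~\cite{lt}. Let $p(s)$ be the number of pebbles needed in the worst case for a target vertex in an induced subgraph with at most $s$ vertices. Only the target and its ancestors need to be pebbled, so discard the other vertices. Some set of at most $b$ vertices separates the subgraph into components of size at most $s/2$. Pebble these vertices and the target in topological order, and leave them pebbled. For each, first pebble its at most two parents, recursively within their components. Any separator vertex needed for this comes earlier in the order and already has a pebble. Thus $p(s)\le b+2+p(s/2)$, and $p(m)=O(b\log m)$.

It follows that $b\log m=\Omega(n/\log n)$. \VEC\ forms a factor over each cluster, so it constructs at least $\max(m,2^b)\ge2^{\sqrt{b\log m}}$ entries.
\end{proof}

Part (c) raises the treewidth in the separation of~\cite{source} from $\Theta(\sqrt n)$ to $\Theta(n)$, the largest possible order. Its causal treewidth cannot be lowered either, since $w\le1$ forces the graph to be a forest in which no variable has two parents. The proof of (d) also shows that every thinned jointree of polynomial size for those graphs has width $\Omega(n/\log^2n)$. So parts (a) and (b) cover graphs that the polynomially restricted notion of causal treewidth does not.

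\section{Conclusion}

We showed that bounded causal treewidth suffices for circuits of linear size, and that such circuits can be compiled from the causal graph in near-linear time. Exact observational and interventional inference is therefore fixed-parameter tractable in causal treewidth, with no jointree supplied and no bound on replication. The constants are large, and we make no claim about practical performance. When a small thinned jointree is at hand, \VEC\ avoids our overhead of $4^{w+1}w^3\log^3D$. Our compilers also lose a constant factor in the exponent relative to Theorem~\ref{thm:main}(a). We leave open whether a fixed-parameter compiler can attain the exponent $w+1$, and whether compilation can be made deterministic and linear in $n$.

\end{document}
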